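\documentclass[10pt,a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diam}[1]{\langle {#1} \rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\mathbb{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PDL}{\mathtt{PDL}}
\newcommand{\NPDL}{\mathbb{N}\PDL}
\newcommand{\trip}{\operatorname{trip}}
\newcommand{\tour}{\mathsf{tour}}
\newcommand{\Cpy}{\mathsf{Copy}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\start}{\mathsf{start}}

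\title[Propositional Dynamic Logic with Dense Costs]{Propositional Dynamic Logic with Dense Costs Is Highly Undecidable with Converse or Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The logic $\NPDL$ of Manoorkar and Poiger places upper bounds on the costs of programs. Its costs are natural numbers, and it remains decidable with converse or intersection. We prove that over rational or real costs each of these two extensions has a $\Sigma^1_1$-complete satisfiability problem, and therefore no recursive axiomatization. One atomic program and a fixed finite set of budgets suffice. The same holds over metric spaces for an iteration-free fragment, whose modalities bound the length of a trip with a single stopover. For natural-number costs with converse or intersection, we deduce that it is undecidable whether a formula becomes satisfiable once the unit of cost is made small enough. Without these two constructs, satisfiability over rational or real costs is decidable, provided that a budget has to be met by an actual execution and not just by an infimum. The lower bounds hold under both conventions.
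\end{abstract}

\maketitle

\section{Introduction}\label{section:Introduction}

Manoorkar and Poiger~\cite{MP} recently introduced $\NPDL$, a version of \emph{Propositional Dynamic Logic} ($\PDL$) in which transitions have natural-number costs. Its formula $\diam{\pi}^m\varphi$ says that the program $\pi$ can reach $\varphi$ within the budget $m$. They axiomatize this logic, prove it decidable, and point out that decidability survives the addition of \emph{converse} and of \emph{intersection} \cite[Remarks 3.13 \& 5.7]{MP}.

Resources such as latency or energy have no smallest unit. The conclusion of \cite{MP} suggests replacing $\N^\infty$ by other quantales, and warns that finitary axioms will be harder to find, because the axioms of $\NPDL$ list all ways of splitting a budget. The obvious candidate is Lawvere's quantale $[0,\infty]$ \cite{Lawvere}. There are reasons to expect it to behave well. The language has only upper bounds on costs, and real-time logic becomes decidable when exact time constraints are given up \cite{AFH}.

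In this article we show that, with converse or with intersection, the passage to dense costs is impossible. Let the costs come from a subgroup $\Gr$ of $\R$ containing $1$. If $\Gr$ is not dense, the decidability results of \cite{MP} apply after rescaling. If $\Gr$ is dense, then \emph{satisfiability is $\Sigma^1_1$-hard for each of the two extensions}, so neither has a recursive axiomatization (Theorem~\ref{theorem:Main}). For $\Q$ and $\R$ this bound is exact (Corollary~\ref{corollary:Complete}). The proof also limits what can be decided over $\N$ itself: with either construct, no algorithm tells whether a formula is satisfiable after multiplying all its budgets by some common factor (Theorem~\ref{theorem:Scaling}).

Over dense costs, $\diam{\pi}^m$ may bound either the infimum of the costs of executions or the cost of some execution. Our lower bounds hold for both semantics. For the second one we also prove decidability in the absence of converse and intersection, which gives a complete classification (Corollary~\ref{corollary:Classification}). For the first one we leave that case open.

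The hardness already lies in a small fragment, whose modalities say that `\emph{a $\varphi$-point can be reached via a $\psi$-point by a trip of length at most $m$}' (Subsection~\ref{subsection:Stopover}). We show that this fragment is $\Sigma^1_1$-complete over the class of all \emph{metric spaces}, although it has no iteration and no universal modality. A trip can run along an edge and back, and we use this to express that a sum of distances is large (Section~\ref{section:Sums}). With such sums we compare edge lengths along an infinite path, and these lengths encode a computation (Section~\ref{section:Undecidability}). Two difficulties arise. Since a formula only sees a bounded ball, the path must be forced to have finite length, and then all its stages are visible from one another. Since only strict comparisons are available, the computation must be simulated without ever copying a length exactly.

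\textbf{Related Work.} The closest results concern modal logics of metric spaces \cite{Kutz}. The logic of the modalities `somewhere within distance $m$', that is, of trips without a stopover, is decidable \cite{Kutz,WZ}. The logic of the operator `closer to $\psi$ than to $\varphi$' is \textsc{exptime}-complete over all metric spaces, though not recursively enumerable over the real line \cite{SWZ}. Our Lemma~\ref{lemma:Copy} simulates a form of that operator. Over all metric spaces, the two-variable first-order language is undecidable \cite{Kutz}, and first-order logic with a sort for real numbers is not axiomatizable \cite{SAH}. Our fragment has neither equality nor quantifiers over numbers. Weighted modal logics such as \cite{HLMP} bound the real weights of single transitions. Liang and W\'ang \cite{LW} study model checking for a variant of $\PDL$ with real-valued resources.

Several ideas come from the theory of timed systems. We reduce from the recurrence problem used by Alur and Henzinger \cite{AH}. Storing a counter as a negative power and checking it in a side gadget is familiar from priced timed automata (e.g.\ \cite{BLM}). Henzinger and Raskin \cite{HR} gave undecidability proofs that tolerate perturbations. Our decidability proof is an application of the regions of Alur and Dill \cite{AD}, in the spirit of \cite{LN}.

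\section{Propositional Dynamic Logic with Dense Costs}\label{section:Logic}
We first extend the semantics of \cite{MP} to real costs (Subsection~\ref{subsection:Semantics}). We then isolate the fragment in which all our reductions take place (Subsection~\ref{subsection:Stopover}).

\subsection{Syntax and Semantics}\label{subsection:Semantics}
Throughout, $\Gr$ is an additive subgroup of $\R$ with $1\in\Gr$. Thus $\Gr$ is either dense or equal to $\frac1q\Z$ for an integer $q\geq1$.

\begin{definition}[Formulas, programs \& models]
Formulas and programs are generated by
\begin{align*}
\varphi &::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \diam{\pi}^m\varphi \qquad (m\in\N),\\
\pi &::= a \mid \pi\cup\pi \mid \pi;\pi \mid \pi^\ast \mid \varphi? \mid \pi^\smallsmile \mid \pi\cap\pi.
\end{align*}
The last two constructs are \emph{converse} and \emph{intersection}, and the numbers $m$ are \emph{budgets}. A \emph{$\Gr$-model} consists of a set $X$, a propositional valuation, and a map $R_a\colon X^2\to\Gr_{\geq0}\cup\{\infty\}$ for each atomic program $a$.
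\end{definition}

\begin{definition}[Satisfaction]
The set $E_\pi(x,y)\subseteq[0,\infty)$ of \emph{costs of executions} of $\pi$ from $x$ to $y$ is defined together with satisfaction.
\begin{itemize}
\item $E_a(x,y)=\{R_a(x,y)\}\setminus\{\infty\}$.
\item $E_{\psi?}(x,y)=\{0\}$ if $x=y$ and $x\Vdash\psi$, and it is empty otherwise.
\item $E_{\pi_1\cup\pi_2}(x,y)=E_{\pi_1}(x,y)\cup E_{\pi_2}(x,y)$.
\item $E_{\pi_1;\pi_2}(x,y)=\bigcup_{v\in X}\big(E_{\pi_1}(x,v)+E_{\pi_2}(v,y)\big)$.
\item $E_{\pi^\ast}(x,y)=\bigcup_{k\geq0}E_{\pi^k}(x,y)$, where $\pi^0=\top?$ and $\pi^{k+1}=\pi;\pi^k$.
\item $E_{\pi^\smallsmile}(x,y)=E_\pi(y,x)$.
\item $E_{\pi_1\cap\pi_2}(x,y)=\{\max(c_1,c_2)\mid c_1\in E_{\pi_1}(x,y),\ c_2\in E_{\pi_2}(x,y)\}$.
\end{itemize}
The Boolean connectives are classical. In the \emph{infimum semantics}, $x\Vdash\diam{\pi}^m\varphi$ if $\inf E_\pi(x,y)\leq m$ for some $y\Vdash\varphi$. In the \emph{execution semantics}, $x\Vdash\diam{\pi}^m\varphi$ if $E_\pi(x,y)$ contains a number at most $m$ for some $y\Vdash\varphi$.
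\end{definition}

The maps $R_\pi=\inf E_\pi$ obey the defining equations of \cite{MP}, read in the quantale $[0,\infty]$. For $\Gr=\Z$ both semantics are that of $\NPDL$ and its extensions. For dense $\Gr$ they differ, as $\diam{a;a}^0\top\wedge\neg\diam{a}^0\top$ is satisfiable only in the infimum semantics.

\subsection{Stopover Formulas}\label{subsection:Stopover}

\begin{definition}[Stopover formulas]\label{definition:Stopover}
\emph{Stopover formulas} are built from variables by Boolean connectives and binary modalities $\Diamond^m(\psi,\varphi)$ for $m\in\N$. We consider three \emph{readings} of $\Diamond^m(\psi,\varphi)$, each with its own sets $F(x,y)$ of \emph{leg costs}.
\begin{enumerate}
\item[(M)] The \emph{metric reading} is $\diam{a;\psi?;a}^m\varphi$, and is used only in models where $R_a$ is a metric. Here $F=E_a$.
\item[(C)] The \emph{converse reading} is $\diam{\varpi;\psi?;\varpi}^m\varphi$ with $\varpi=(a\cup a^\smallsmile)^\ast$. Here $F=E_\varpi$.
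\item[(I)] The \emph{intersection reading} is $\diam{\tour(\psi?;\tour(\varphi?))}^m\top$ with $\tour(\pi)=(a^\ast;\pi;a^\ast)\cap\top?$. Here $F(x,y)=E_{a^\ast}(x,y)+E_{a^\ast}(y,x)$.
\end{enumerate}
\end{definition}

In each reading, $0\in F(x,x)$. The function $d(x,y)=\inf F(x,y)$, with values in $[0,\infty]$, is symmetric and satisfies the triangle inequality. We put
\begin{align*}
\rho_\psi(x)&=\inf\{d(x,y)\mid y\Vdash\psi\},\\
\trip(x;\psi,\varphi)&=\inf\{d(x,y)+d(y,z)\mid y\Vdash\psi,\ z\Vdash\varphi\}.
\end{align*}
Until the end of Subsection~\ref{subsection:Reduction}, we fix any one of the three readings and either semantics. The next lemma is all we need to know about arbitrary models.

\begin{lemma}\label{lemma:Trips}
Let $x$ be a point of an $\R$-model.
\begin{enumerate}[label=(\roman*)]
\item If $x\Vdash\Diamond^m(\psi,\varphi)$, then $\trip(x;\psi,\varphi)\leq m$. Otherwise $\trip(x;\psi,\varphi)\geq m$.
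\item If $x\Vdash\Diamond^1(\psi,\varphi)\wedge\neg\Diamond^0(\psi,\top)$ and $0<\delta\leq1$, then there are $y\Vdash\psi$, $z\Vdash\varphi$ and $e\in F(x,y)$ with $0<e\leq2$ and $d(y,z)\leq1-e+\delta e$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each reading, the executions relevant to $\Diamond^m(\psi,\varphi)$ at $x$ have exactly the costs $e+f$ with $e\in F(x,y)$, $f\in F(y,z)$, $y\Vdash\psi$ and $z\Vdash\varphi$. The infimum of these costs is $\trip(x;\psi,\varphi)$, which gives \emph{(i)}.

For \emph{(ii)} in the execution semantics, choose $e+f\leq1$. We have $e>0$, since $e=0$ and $0\in F(y,y)$ would give $x\Vdash\Diamond^0(\psi,\top)$. In the infimum semantics, let $\eta=\rho_\psi(x)\leq1$. If $\eta=0$, then arbitrarily cheap executions lead from $x$ via a $\psi$-point back to $x$, and again $x\Vdash\Diamond^0(\psi,\top)$. So $\eta>0$ and we can choose $e+f\leq1+\delta\eta$. Since $e\geq\eta$, the claim follows.
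\end{proof}

The models we construct will be trees.

\begin{definition}[Trees]
A \emph{$\Gr$-tree} is a countable rooted tree with positive edge lengths in $\Gr$ and a valuation. For readings (M) and (C), we regard it as a $\Gr$-model by letting $R_a$ be the path metric. For reading (I), $R_a$ assigns to an edge its length in the direction away from the root and $0$ in the other direction. All other pairs get $\infty$.
\end{definition}

In each reading, $d$ is then the path metric and $d(x,y)\in F(x,y)$. For (I), note that going from $x$ to $y$ and back pays exactly once for each edge between them.

\begin{definition}[Clauses]
A \emph{label} is a formula built from variables and $\bot$ by $\wedge$ and $\vee$. A \emph{clause} is a \emph{demand} $\alpha\to\Diamond^m(\beta,\gamma)$ or a \emph{prohibition} $\alpha\to\neg\Diamond^m(\beta,\gamma)$, where $\alpha,\beta,\gamma$ are labels. In a prohibition we also allow $\gamma=\top$.

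A tree \emph{respects} this demand if for each $x\Vdash\alpha$ there are $y\Vdash\beta$ and $z\Vdash\gamma$ with $d(x,y)+d(y,z)\leq m$. It \emph{respects} this prohibition if $\trip(x;\beta,\gamma)>m$ for each $x\Vdash\alpha$.
\end{definition}

A respected clause is true at every point of the tree. An \emph{extension} of a tree attaches new subtrees and interprets fresh variables, in such a way that old variables are false at new points and fresh variables are false at old points. This changes neither old distances nor the truth sets of old labels. Since $\trip(x;\beta,\top)=\rho_\beta(x)$, it follows that \emph{a respected clause stays respected in every extension}.

\section{Sums of Distances}\label{section:Sums}
A stopover formula can add only two distances. Here we show that, with auxiliary variables, it can bound the sum of any fixed number of distances from below (Subsection~\ref{subsection:Sum}). The building block copies a distance onto a new edge (Subsection~\ref{subsection:Copy}). In this section $\Gr$ is dense.

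\subsection{Copying a Distance}\label{subsection:Copy}

\begin{definition}
For labels $\alpha,\beta$ and fresh variables $P,\bar P$, let $\Cpy_m(\alpha,\beta,P)$ consist of the clauses
\[
\alpha\to\Diamond^m(P,\bar P)\qquad\text{and}\qquad P\to\neg\Diamond^{2m}(\bar P,\beta).
\]
\end{definition}

\begin{lemma}[Copying]\label{lemma:Copy}
These clauses have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Suppose they hold at all points within distance $m+1$ of a point $y\Vdash\alpha$ of an $\R$-model. For all $w\Vdash\beta$ and $0<\varepsilon\leq1$ there is $p\Vdash P$ with $d(y,p)\leq\min\{m+1,\ d(y,w)+2\varepsilon\}$.
\item For each $\alpha$-point $y$ of a $\Gr$-tree, let $u(y)\in\Gr$ satisfy $0<u(y)<\min\{m,\rho_\beta(y)\}$. Attach at each such $y$ a path $y,p,\bar p$ with edge lengths $u(y)$ and $m-u(y)$, where $p\Vdash P$ and $\bar p\Vdash\bar P$. This extension respects both clauses.
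\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)}: By Lemma~\ref{lemma:Trips}(i) there are $p\Vdash P$ and $\bar p\Vdash\bar P$ such that $u=d(y,p)$ and $f=d(p,\bar p)$ satisfy $u+f\leq m+\varepsilon$. The prohibition holds at $p$, so
\[
2m\ \leq\ f+d(\bar p,w)\ \leq\ 2f+u+d(y,w)\ \leq\ 2m+2\varepsilon-u+d(y,w).
\]

\emph{(ii)}: The demand is respected by construction. Let $p$ be attached at $y$. A trip from $p$ via its own $\bar p$ to a $\beta$-point has length at least $2m-u(y)+\rho_\beta(y)$. A trip via any other $\bar P$-point has length at least $u(y)+2m$. Both bounds exceed $2m$ and depend only on $p$.
\end{proof}

\subsection{Testing a Sum}\label{subsection:Sum}
Copying a distance $r$ and then, from the new point, an old distance $r'$ produces a point at distance almost $2r+r'$. We iterate this. The copies are made at a remote \emph{hub}, so that tests at different points do not interfere.

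\begin{definition}
Let $\alpha,\beta_1,\dots,\beta_k$ be labels, $k\geq1$, and $M\in\N$. Put $H=2k+1$, $m=(2k+3)H$ and $B_0=\alpha$. With fresh variables $Y,P_i,B_i$ for $1\leq i\leq k$, the set $\Sum(\alpha;\beta_1,\dots,\beta_k;M)$ consists of
\begin{itemize}
\item the demand $\alpha\to\Diamond^H(Y,Y)$,
\item $\Cpy_m(Y,\beta_i,P_i)$ and $\Cpy_m(P_i,B_{i-1},B_i)$ for $1\leq i\leq k$,
\item the prohibition $B_k\to\neg\Diamond^{(2k+1)H+2M}(Y,Y)$.
\end{itemize}
Its \emph{radius} is $H+2m+3$.
\end{definition}

\begin{proposition}[Sum test]\label{proposition:Sum}
Let $\Gamma=\Sum(\alpha;\beta_1,\dots,\beta_k;M)$.
\begin{enumerate}[label=(\roman*)]
\item Let $x\Vdash\alpha$ in an $\R$-model, and suppose $\Gamma$ holds at all points whose distance from $x$ is at most the radius. Then $\sum_i d(x,w_i)\geq M$ for all points $w_1\Vdash\beta_1,\dots,w_k\Vdash\beta_k$.
\item Suppose every $\alpha$-point $x$ of a $\Gr$-tree satisfies $\sum_i\rho_{\beta_i}(x)>M$ and $\rho_{\beta_i}(x)\leq2$ for all $i$. Then some extension, which attaches a finite tree at each $\alpha$-point, respects $\Gamma$.
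\end{enumerate}
\end{proposition}
\begin{proof}
\emph{(i)}: Let $0<\varepsilon\leq1$, choose $y\Vdash Y$ with $d(x,y)\leq H+\varepsilon$, and put $b_0=x$. For $i=1,\dots,k$, two applications of Lemma~\ref{lemma:Copy}(i) give $p_i\Vdash P_i$ and $b_i\Vdash B_i$ with
\[
d(y,p_i)\leq H+d(x,w_i)+3\varepsilon,\qquad d(p_i,b_i)\leq d(p_i,y)+d(y,b_{i-1})+2\varepsilon.
\]
Both left-hand sides are also at most $m+1$, so clauses are used only within the radius. We get $d(y,b_i)\leq d(y,b_{i-1})+2H+2d(x,w_i)+8\varepsilon$. With the prohibition at $b_k$, this yields
\[
(2k+1)H+2M\ \leq\ d(y,b_k)\ \leq\ (2k+1)H+2\sum_i d(x,w_i)+(8k+1)\varepsilon.
\]
Now let $\varepsilon$ tend to $0$.

\emph{(ii)}: Each step below is carried out for all $\alpha$-points $x$ simultaneously. Write $r_i=\rho_{\beta_i}(x)$ and $h_i=(2i+1)H+2(r_1+\dots+r_i)$. Note that $h_k\leq(2k+1)H+4k<m$. Choose $\varepsilon>0$, depending on $x$, with
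\[
3k\varepsilon\leq1\qquad\text{and}\qquad h_k-3k\varepsilon>(2k+1)H+2M.
\]
Attach a hub $y\Vdash Y$ at distance $H$ from $x$, and put $b_0=x$. We construct $b_i\Vdash B_i$ so that $\ell_i=d(y,b_i)$ satisfies $h_i-3i\varepsilon\leq\ell_i\leq h_i$. This holds for $i=0$.

Let $i\geq1$. We have $\rho_{\beta_i}(y)=H+r_i$. Using Lemma~\ref{lemma:Copy}(ii), attach $p_i\Vdash P_i$ at $y$ by an edge of length $u_i\in\Gr\cap(H+r_i-\varepsilon,\,H+r_i)$.

We claim that $\rho_{B_{i-1}}(y)=\ell_{i-1}$. This is clear for $i=1$. For $i\geq2$, every other hub is at distance at least $2H$ from $y$, so its $B_{i-1}$-point is at distance at least
\[
2H+(2i-1)H-1\ \geq\ (2i-1)H+4k\ \geq\ h_{i-1}\ \geq\ \ell_{i-1}.
\]
This proves the claim, and hence $\rho_{B_{i-1}}(p_i)=u_i+\ell_{i-1}$. Using Lemma~\ref{lemma:Copy}(ii) again, attach $b_i\Vdash B_i$ at $p_i$ by an edge of length in $\Gr\cap(u_i+\ell_{i-1}-\varepsilon,\,u_i+\ell_{i-1})$. Then $2u_i+\ell_{i-1}-\varepsilon<\ell_i<2u_i+\ell_{i-1}$, which gives the required bounds on $\ell_i$. In particular, both chosen lengths are below $m$, as the lemma requires.

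Finally, the $Y$-point nearest to $b_k$ is its own hub, and $\ell_k>(2k+1)H+2M$. So the last prohibition is respected as well.
\end{proof}

\section{Undecidability}\label{section:Undecidability}
We now turn to the reduction. We describe computations by strict inequalities between two numbers (Subsection~\ref{subsection:Machines}) and impose these on the edges of a path (Subsection~\ref{subsection:Reduction}). The lower bounds follow in Subsection~\ref{subsection:LowerBounds}.

\subsection{Counter Machines and Ratio Constraints}\label{subsection:Machines}

\begin{definition}[Machines]
A \emph{machine} $\A$ has two counters $c_1,c_2$ and finitely many locations, among them an initial one and a different halting one. Each of its finitely many transitions has a source, a target, a set of guards of the form $c_r=0$ or $c_r>0$, and increments $\Delta_1,\Delta_2\in\{-1,0,1\}$. A transition with $\Delta_r=-1$ has the guard $c_r>0$, and no transition leaves the halting location.

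Computations start in the initial location with both counters zero. A computation is \emph{halting} if it ends in the halting location, \emph{recurring} if it visits the initial location infinitely often, and \emph{successful} if it is halting or recurring.
\end{definition}

Machines may be non-deterministic. We use two known facts: the existence of a halting computation is undecidable \cite{Minsky}, and the existence of a recurring computation is $\Sigma^1_1$-hard \cite{AH}. Since the halting location can be made unreachable, the existence of a successful computation is $\Sigma^1_1$-hard too.

We represent a configuration by seven positive \emph{registers} $W$, $L_0$, $U_0$, $L_1$, $U_1$, $L_2$, $U_2$. Put $\lambda=99/100$ and $c_0=\Delta_0=0$. After $b$ steps, $L_r$ and $U_r$ approximate $\lambda^b4^{-c_r}$ from below and from above, up to a common scale. The register $W$ enforces recurrence.

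\begin{definition}[Constraints]\label{definition:Constraints}
The \emph{constraints} of a transition relate the old register values to the new, primed, ones:
\begin{enumerate}[label=(\alph*)]
\item $L_r'<\lambda4^{-\Delta_r}L_r$ and $\lambda4^{-\Delta_r}U_r<U_r'$ for $r=0,1,2$,
\item $U_0<2L_r$ for each guard $c_r=0$, and $2U_r<L_0$ for each guard $c_r>0$,
\item $W<W'$ if the source is not the initial location,
\item $Z'<2L_0'$ for each register $Z$ other than $L_0$.
\end{enumerate}
We add a dummy transition $\init$, which has no source and whose target is the initial location. Its constraints are (d) and $L_r'<W'<U_r'$ for $r=0,1,2$.

A \emph{control path} is a finite or infinite sequence $t_0=\init,t_1,t_2,\dots$ in which the source of each $t_b$ with $b\geq1$ is the target of $t_{b-1}$. The constraints of $t_b$ refer to old values $Z(b-1)$ and new values $Z(b)$.
\end{definition}

Because an infimum need not be attained, we have to tolerate small errors. Let $\kappa=5/4$ and $\kappa_b=\kappa^{2^{-b-1}}$, so that the $\kappa_b$ decrease and their product is $\kappa$. The \emph{relaxed form} of a constraint $A<B$ of $t_b$ is $A\leq\kappa_bB$.

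\begin{lemma}\label{lemma:MachineSound}
Suppose positive values $Z(b)$ satisfy the relaxed constraints along a control path. Then $t_1,t_2,\dots$ is a computation, and $Z(b)\leq4\lambda^bW(0)$ for all $Z$ and $b$. If the path is infinite, the computation is recurring.
\end{lemma}
\begin{proof}
Let $c_r(b)$ be the sum of the increments $\Delta_r$ of $t_1,\dots,t_b$, and put $v_r(b)=W(0)\lambda^b4^{-c_r(b)}$. Multiplying the relaxed constraints of $\init$ and those in (a) gives
\[
L_r(b)\leq\kappa\,v_r(b)\qquad\text{and}\qquad v_r(b)\leq\kappa\,U_r(b).
\]
If $t_{b+1}$ has the guard $c_r=0$, then (b) gives $4^{c_r(b)}\leq2\kappa^3<4$, so $c_r(b)\leq0$. If it has the guard $c_r>0$, then (b) gives $4^{-c_r(b)}\leq\kappa^3/2<1$, so $c_r(b)\geq1$. Hence the counters never become negative, and all guards hold.

By (d) we have $Z(b)\leq2\kappa^2v_0(b)\leq4\lambda^bW(0)$. So $W(b)$ tends to $0$ along an infinite path. If the initial location were not visited from step $b_0$ on, then (c) would give $W(b)\geq W(b_0)/\kappa$ for all $b\geq b_0$, a contradiction.
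\end{proof}

\begin{lemma}\label{lemma:MachineComplete}
Let $\Gr$ be dense and $0<v\in\Gr$. For every successful computation there are positive values $Z(b)\in\Gr$ satisfying all constraints, such that the seven values at step $b$ have a sum strictly between $v\lambda^b$ and $9v\lambda^b$.
\end{lemma}
\begin{proof}
Put $v_r(b)=v\lambda^b4^{-c_r(b)}$ and fix numbers $1<\theta_0<\theta_1<\dots<\kappa$. Choose $L_r(b),U_r(b)\in\Gr$ so that $U_r(b)/v_r(b)$ and $v_r(b)/L_r(b)$ lie in $(\theta_b,\theta_{b+1})$. Then (a) holds because these ratios increase, and (b) holds because $\kappa^2<2$.

Put $W(0)=v$, so that $L_r(0)<W(0)<U_r(0)$. Cut the sequence of steps $b\geq1$ after every step whose target is initial or halting. The computation is successful, so all pieces are finite. On a piece with last step $b'$, choose strictly increasing positive values of $W$ in $\Gr$ below $v_0(b')$. This gives (c).

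All values at step $b$ are below $\kappa v_0(b)<2L_0(b)$, which gives (d). Their sum exceeds $U_0(b)>v\lambda^b$ and is less than $7\kappa v\lambda^b<9v\lambda^b$.
\end{proof}

\subsection{The Reduction}\label{subsection:Reduction}
The intended model has a \emph{spine} $s_0,s_1,s_2,\dots$ with edge lengths $e_n=d(s_{n-1},s_n)$. The \emph{block} $b$ consists of $e_{7b+1},\dots,e_{7b+7}$, and these are the seven register values at step $b$, in a fixed order. At each $s_n$ with $n\geq1$ hangs a \emph{tail} $z_n$ at distance $1-e_n$.

The constraints of $t_b$ are checked at $s_n$ for $n=7b+7$. For $j\leq n$, the intended distances from $s_n$ to $s_j$ and $z_j$ are
\[
\sigma_j=e_{j+1}+\dots+e_n\qquad\text{and}\qquad\tau_j=\sigma_j+1-e_j.
\]
The tails let us turn a comparison into a sum test. Indeed, since $\tau_l-1=2\sigma_l-\sigma_{l-1}$ and $\sigma_n=0$, telescoping gives $-\sigma_j=\sum_{l=j+1}^n2^{l-j-1}(\tau_l-1)$. After clearing denominators, each constraint of $t_b$ has the form $\nu e_i<\mu e_j$, with positive integers $\mu,\nu$ and $\max\{1,n-13\}\leq i,j\leq n$. Using $e_j=\sigma_{j-1}-\sigma_j$, we obtain the identity
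\begin{equation}\label{equation:Identity}
M+\mu e_j-\nu e_i\ =\ \mu\sigma_{j-1}+\nu\sigma_i+\mu\sum_{l=j+1}^n2^{l-j-1}\tau_l+\nu\sum_{l=i}^n2^{l-i}\tau_l,
\end{equation}
where $M\geq1$ is the sum of the coefficients of the $\tau_l$.

We view the right-hand side as a list of terms $\sigma_l$ and $\tau_l$ with repetitions. The number $M$ and the offsets $n-l$ in this list depend only on the constraint. Definition~\ref{definition:Constraints} allows only finitely many constraints over all machines. Hence $M$ is bounded by an absolute constant $M_0$, and the radii of the sum tests below are bounded by an absolute constant $r_0\in\N$.

\begin{definition}[The formula $\Theta_\A$]
We use a variable $\start$, a variable $t$ for each transition including $\init$, and variables $S_h,T_h$ with subscripts modulo $301=7\cdot43$. Let $\Step(\alpha,h,\beta)$ consist of the clauses
\begin{align*}
\alpha\wedge S_h&\to\Diamond^1(\beta\wedge S_{h+1},\,T_{h+1}),\\
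\alpha\wedge S_h&\to\neg\Diamond^0(\beta\wedge S_{h+1},\,\top).
\end{align*}
The set $\Gamma_\A$ contains $\Step(\start,0,\init)$ and, for all $t$ and $h$, the following.
\begin{enumerate}
\item If $7\nmid h$, the clauses $\Step(t,h,t)$.
\item If $7\mid h$ and the target of $t$ is not halting, the clauses $\Step(t,h,\beta)$, where $\beta$ is the disjunction of all transitions whose source is the target of $t$.
\item If $7\mid h$, a sum test $\Sum(t\wedge S_h;\beta_1,\dots,\beta_k;M)$ for each constraint of $t$, with its own fresh variables. The $\beta$'s arise from the list in \eqref{equation:Identity} by replacing $\sigma_l$ with $S_{h-(n-l)}$ and $\tau_l$ with $T_{h-(n-l)}$.
\end{enumerate}
With $J=6000+r_0$, we put
\[
\Theta_\A\ =\ \start\wedge S_0\wedge\neg\Diamond^J\big(\top,\neg\textstyle\bigwedge\Gamma_\A\big).
\]
\end{definition}

The formula $\Theta_\A$ is computable from $\A$, and its budgets come from a finite set independent of $\A$.

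\begin{proposition}[From models to computations]\label{proposition:Sound}
If $\Theta_\A$ is satisfied in an $\R$-model, then $\A$ has a successful computation. If the positive values of $R_a$ in this model are bounded away from $0$, then $\A$ has a halting computation.
\end{proposition}
\begin{proof}
Let $s_0\Vdash\Theta_\A$. By Lemma~\ref{lemma:Trips}(i), the clauses $\Gamma_\A$ hold at all points at distance less than $J$ from $s_0$. For an index $n$ in block $b$, put $\delta_n=(1-1/\kappa_{b+1})/M_0$.

We construct, block by block, a control path $(t_b)$, points $s_n,z_n$ and numbers $e_n\in F(s_{n-1},s_n)$ with $0<e_n\leq2$. For $n$ in block $b$ we ensure that $s_n\Vdash t_b\wedge S_n$, $z_n\Vdash T_n$ and
\begin{equation}\label{equation:Tail}
d(s_n,z_n)\ \leq\ 1-e_n+\delta_n\min\{e_1,\dots,e_n\}.
\end{equation}
We also ensure that the $e_n$, read as register values, satisfy the relaxed constraints. We stop after block $b$ only if the target of $t_b$ is halting.

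\textbf{Choosing block $b$.} By Lemma~\ref{lemma:MachineSound} and $W(0)\leq2$, the earlier blocks have total length at most $7\cdot8/(1-\lambda)=5600$. Seven more steps therefore stay within distance $5614$ of $s_0$. So $\Gamma_\A$ holds within distance $r_0$ of every spine point we meet.

For $n=7b+1,\dots,7b+7$, the $\Step$ clauses let us apply Lemma~\ref{lemma:Trips}(ii) at $s_{n-1}$. We do so with $\delta=\frac12\delta_n\min\{1,e_1,\dots,e_{n-1}\}$ and obtain $s_n$, $z_n$ and $e_n$. Since $e_n\leq2$, inequality \eqref{equation:Tail} holds. For $b\geq1$, the point $s_{7b+1}$ satisfies some transition that can follow $t_{b-1}$, and we take it as $t_b$ for the rest of the block.

\textbf{Checking block $b$.} Let $n=7b+7$, let $\nu e_i<\mu e_j$ be a constraint of $t_b$, and put $g=\min\{i,j\}$. We have $d(s_n,s_l)\leq\sigma_l$ for all $l\leq n$. Each $\tau_l$ in \eqref{equation:Identity} has $l\geq g$, and $l$ lies in block $b-1$ or $b$. So \eqref{equation:Tail} gives
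\[
d(s_n,z_l)\ \leq\ \tau_l+(1-1/\kappa_b)\,e_g/M_0.
\]
There are $M\leq M_0$ such terms. Proposition~\ref{proposition:Sum}(i) at $s_n$ and identity \eqref{equation:Identity} now yield
\[
\nu e_i-\mu e_j\ \leq\ (1-1/\kappa_b)\,e_g.
\]
If $\nu e_i>\mu e_j$, then $e_g\leq\nu e_i$, and we get $\nu e_i\leq\kappa_b\mu e_j$. Otherwise this relaxed constraint is trivial. This completes the construction.

By Lemma~\ref{lemma:MachineSound}, we have built a halting or a recurring computation, and the $e_n$ in block $b$ are at most $8\lambda^b$. Each $e_n$ is a positive finite sum of values of $R_a$. If the positive values are bounded away from $0$, the construction must therefore stop.
\end{proof}

For the other direction, we have to check that the periodic labels do not mislead the sum tests. This is the reason for the slow decay rate $\lambda$.

\begin{proposition}[From computations to models]\label{proposition:Complete}
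Let $\Gr$ be dense. If $\A$ has a successful computation, then $\Theta_\A$ is satisfied in a $\Gr$-tree respecting $\Gamma_\A$. If the computation is halting, this tree is finite.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lemma:MachineComplete} with $v<1/900$, and list the values as $e_1,e_2,\dots$. Their sum is less than $1$. Build the spine, rooted at $s_0$, and its tails as described above. Label $s_0$ with $\start$ and $S_0$. For $n$ in block $b$, label $s_n$ with $t_b$ and $S_n$, and label $z_n$ with $T_n$.

The $\Step$ demands are respected through the trips $s_n,s_{n+1},z_{n+1}$ of length $1$. The $\Step$ prohibitions are respected because $s_n\not\Vdash S_{n+1}$ and $s_n$ has only finitely many incident edges, all of positive length.

Since $\lambda^{41}\geq1-\frac{41}{100}$, we have $40v\lambda^{b+40}>18v\lambda^{b-1}$. Hence, whenever the blocks $b+1,\dots,b+40$ exist,
\begin{equation}\label{equation:Blocks}
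\text{their total length exceeds that of the blocks $b-1$ and $b$ together,}
\end{equation}
where block $-1$ is empty. Let $n=7b+7$ and $\max\{0,n-14\}\leq j\leq n$. We claim that $\rho_{S_j}(s_n)=\sigma_j$, and that $\rho_{T_j}(s_n)=\tau_j$ if $j\geq1$. Consider an index $j'\neq j$ congruent to $j$ modulo $301$.

\emph{$\bullet$ Case $j'>j$}: Then $j'-1\geq n+280$, so \eqref{equation:Blocks} gives $d(s_n,s_{j'-1})>\sigma_j$. Therefore $d(s_n,s_{j'})>\sigma_j$ and $d(s_n,z_{j'})=d(s_n,s_{j'-1})+1>\sigma_j+1$.

\emph{$\bullet$ Case $j'<j$}: Clearly $d(s_n,s_{j'})>\sigma_j$. If $j'\geq1$, the spine from $s_{j'}$ to $s_j$ contains the forty blocks after the block of $e_{j'}$. So \eqref{equation:Blocks} gives $d(s_{j'},s_j)>e_{j'}$, and
\[
d(s_n,z_{j'})=\sigma_j+d(s_j,s_{j'})+1-e_{j'}>\sigma_j+1.
\]

As $\tau_j<\sigma_j+1$, the claim follows. Now consider a sum test of $\Gamma_\A$. Its premise holds only at points $s_{7b+7}$ for which the tested constraint $\nu e_i<\mu e_j$ belongs to $t_b$. At such a point, the claim and \eqref{equation:Identity} show that the relevant distances $\rho$ add up to $M+\mu e_j-\nu e_i>M$, and each of them is at most $2$.

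We can thus apply Proposition~\ref{proposition:Sum}(ii) to the finitely many sum tests in turn. The resulting tree respects $\Gamma_\A$, and it is finite if the spine is. No point of it falsifies a clause, so $s_0\Vdash\Theta_\A$.
\end{proof}

\subsection{The Lower Bounds}\label{subsection:LowerBounds}

\begin{theorem}[Main Theorem]\label{theorem:Main}
Let $\Gr$ be a dense subgroup of $\R$ containing $1$. In both semantics, satisfiability is $\Sigma^1_1$-hard for
\begin{enumerate}[label=(\alph*)]
\item formulas with converse and without intersection, over $\Gr$-models,
\item formulas with intersection and without converse, over $\Gr$-models,
\item stopover formulas, over metric spaces with distances in $\Gr$.
\end{enumerate}
This holds with one atomic program and a fixed finite set of budgets. In each case, the valid formulas are not recursively enumerable, satisfiability in finite models is undecidable, and the finite model property fails.
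\end{theorem}
\begin{proof}
Use the readings (C), (I) and (M), respectively. By Propositions~\ref{proposition:Sound} and~\ref{proposition:Complete}, $\Theta_\A$ is satisfiable if and only if $\A$ has a successful computation. So satisfiability is $\Sigma^1_1$-hard and validity is $\Pi^1_1$-hard. By the same propositions, $\Theta_\A$ has a finite model if and only if $\A$ has a halting computation. For the last claim, take a machine with a recurring computation and no halting one.
\end{proof}

\begin{remark}[Other classes of models]
If $R_a$ is symmetric, then $E_\varpi=E_{a^\ast}$. Hence satisfiability for the original syntax of $\NPDL$ is $\Sigma^1_1$-hard over \emph{undirected} networks with costs in a dense $\Gr$. Also, adding unlabelled points to a metric space keeps respected clauses true. So the hardness in (c) holds over any class of metric spaces into whose members all $\Q$-trees embed isometrically, for example over the single space $\ell^1$.
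\end{remark}

Let $\varphi^{\times q}$ be the result of multiplying all budgets in $\varphi$ by $q$. This formula expresses $\varphi$ in a unit of cost that is $q$ times smaller: $\varphi^{\times q}$ has a $\Z$-model if and only if $\varphi$ has a $\frac1q\Z$-model.

\begin{theorem}[Refining the unit of cost]\label{theorem:Scaling}
For $\NPDL$ with converse, and for $\NPDL$ with intersection, it is undecidable whether $\varphi^{\times q}$ is satisfiable for some $q\geq1$. When such a $q$ exists, the least one is not bounded by any computable function of $\varphi$.
\end{theorem}
\begin{proof}
If $\A$ has a halting computation, then $\Theta_\A$ has a finite $\Q$-model by Proposition~\ref{proposition:Complete}, and this is a $\frac1q\Z$-model for some $q$. Conversely, a $\frac1q\Z$-model of $\Theta_\A$ yields a halting computation by Proposition~\ref{proposition:Sound}. Satisfiability of each single $\varphi^{\times q}$ is decidable \cite[Remarks 3.13 \& 5.7]{MP}, so a computable bound on $q$ would decide halting.
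\end{proof}

\section{Upper Bounds}\label{section:UpperBounds}
Two further results show that Theorem~\ref{theorem:Main} is sharp. Its complexity class is the right one for $\Q$ and $\R$ (Subsection~\ref{subsection:Analytical}), and in the execution semantics one of the two constructs is needed (Subsection~\ref{subsection:Directed}).

\subsection{The Exact Complexity}\label{subsection:Analytical}

\begin{proposition}
For $\Gr\in\{\Q,\R\}$ and in both semantics, satisfiability of formulas with converse and intersection is in $\Sigma^1_1$. This remains true if $R_a$ is required to be a metric.
\end{proposition}
\begin{proof}
Each execution uses finitely many points. Given $x_0\Vdash\varphi$, choose a countable set $X'\ni x_0$ with the following two closure properties. First, for each subformula $\diam{\pi}^m\psi$ true at a point of $X'$, the set $X'$ contains a witnessing endpoint. Second, for each subprogram $\pi$, all $x,y\in X'$ and each rational $r$, if some execution of $\pi$ from $x$ to $y$ costs at most $r$, then $X'$ contains the points of one such execution. By induction, restriction to $X'$ preserves the truth of all subformulas of $\varphi$, including those in tests.

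So $\varphi$ is satisfiable if and only if there are weights on a subset of $\N$ and truth sets for the subformulas which obey the semantic clauses and make $\varphi$ true somewhere. These data can be coded by one set of natural numbers. Executions are finite objects, so the semantic clauses are arithmetical in this code. The same goes for rationality of the weights and for the metric axioms.
\end{proof}

\begin{corollary}\label{corollary:Complete}
For $\Gr\in\{\Q,\R\}$ and in both semantics, the three satisfiability problems of Theorem~\ref{theorem:Main} are $\Sigma^1_1$-complete.
\end{corollary}

\subsection{Decidability without Converse and Intersection}\label{subsection:Directed}
When programs cannot turn back, accumulated costs behave like the clocks of a timed automaton.

\begin{proposition}\label{proposition:Decidable}
Let $\Gr$ be dense. In the execution semantics, satisfiability over $\Gr$-models is decidable for formulas without converse and intersection.
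\end{proposition}
\begin{proof}
Fix $\varphi$. A \emph{type} is a set of subformulas of $\varphi$, including those in tests, which obeys the truth tables of $\neg$ and $\wedge$. A \emph{trace} is a sequence $\Lambda_0(a_1,w_1)\Lambda_1\cdots(a_k,w_k)\Lambda_k$ of types $\Lambda_i$, atomic programs $a_i$ of $\varphi$, and weights $w_i\in\Gr_{\geq0}$.

Let $\chi=\diam{\pi}^m\psi$ be a subformula. Consider the unweighted sequences which end in a type containing $\psi$ and match $\pi$, with tests evaluated by membership in types. They are recognized by a deterministic finite automaton $\mathcal D_\chi$. A \emph{$\chi$-trace} is a trace of total weight at most $m$ whose unweighted sequence is accepted by $\mathcal D_\chi$. A trace is \emph{safe} if, for every $\chi$, none of its segments is a $\chi$-trace starting in a type that omits $\chi$.

We claim that $\varphi$ is satisfiable if and only if there is a prefix-closed set $\mathcal U$ of safe traces such that
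\begin{itemize}
\item $\mathcal U$ contains a trace $\Lambda_0$ with $\varphi\in\Lambda_0$, and
\item a trace in $\mathcal U$ whose last type contains a diamond formula $\chi$ can be continued within $\mathcal U$ by a $\chi$-trace.
\end{itemize}
Given a model, take the traces of all paths from a point satisfying $\varphi$. Conversely, $\mathcal U$ is a weighted forest, and we read the valuation off the last types. Induction shows that a subformula holds at a trace exactly when it belongs to its last type. For diamonds, one direction is the second condition and the other is safety.

The \emph{configuration} of a trace consists of its last type and one clock for each $\chi$ and each state of $\mathcal D_\chi$. The clock holds the least weight of a suffix that starts in a type omitting $\chi$ and drives $\mathcal D_\chi$ to that state, or $\infty$ if there is none. Appending $(a,w)\Lambda$ first adds $w$ to all clocks. It then replaces each clock by $0$ or by a minimum of clocks, in a way determined by $a$ and $\Lambda$. Call a configuration \emph{safe} if, for each $\chi$, the clocks of the accepting states of $\mathcal D_\chi$ exceed the budget of $\chi$. A trace is safe exactly when all its prefixes have safe configurations.

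Let $\mathcal Z$ be the greatest set of safe configurations with the following property: from each member, and for each diamond formula $\chi$ in its type, some $\chi$-trace runs entirely within $\mathcal Z$. Then $\mathcal U$ exists if and only if $\mathcal Z$ contains the configuration of some $\Lambda_0\ni\varphi$. Indeed, the configurations of a set $\mathcal U$ have the stated property, and conversely the traces from $\Lambda_0$ that stay within $\mathcal Z$ form a set $\mathcal U$.

Finally, take region equivalence \cite{AD} with respect to the largest budget in $\varphi$. It has finitely many classes and is preserved by resetting, copying and taking minima of clocks. It also matches delays by delays in $\Gr$, because the delays leading into a given region form an interval with endpoints in $\Gr\cup\{\infty\}$. We compute $\mathcal Z$ by starting from all safe configurations and repeatedly deleting those that violate the property. If the current set is a union of regions, the property is a reachability question in the finite region graph, with one extra clock for the weight of the $\chi$-trace. So each stage is a computable union of regions, and the iteration terminates.
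\end{proof}

\begin{corollary}[Classification]\label{corollary:Classification}
Extend the syntax of $\NPDL$ by any subset of $\{{}^\smallsmile,\cap\}$. In the execution semantics, satisfiability over $\Gr$-models is $\Sigma^1_1$-hard if $\Gr$ is dense and the subset is non-empty. In all other cases it is decidable.
\end{corollary}
\begin{proof}
For dense $\Gr$, apply Theorem~\ref{theorem:Main} and Proposition~\ref{proposition:Decidable}. For $\Gr=\frac1q\Z$, pass to $\varphi^{\times q}$. The translation of \cite[Theorem 5.4 \& Remark 5.7]{MP} reduces its satisfiability to that of standard $\PDL$ with converse and intersection, which is decidable \cite{GLL}.
\end{proof}

\section{Conclusion and Future Research}\label{section:Conclusion}
The decidability of $\NPDL$ with converse or intersection depends on costs having a smallest unit. Over any dense subgroup of $\R$ containing $1$, both logics are $\Sigma^1_1$-hard, and over $\N$ one cannot compute how small a unit a formula needs. The cause is a single stopover in a symmetric distance.

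We have not settled satisfiability without converse and intersection in the infimum semantics. There a diamond may require infinitely many executions with a common endpoint, so the unravelling in Proposition~\ref{proposition:Decidable} does not apply. We have also made no attempt to keep the budgets in $\Theta_\A$ small. It would be interesting to know whether the single modality $\Diamond^1$ is already undecidable over metric spaces.

\end{document}
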